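# Simplifying Average-Case Robustness Error Bounds via One-Dimensional Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-case robustness is the probability that a prediction survives random input noise. Han, Srinivas and Lakkaraju estimate it by linearizing the classifier, and their main theorem bounds the errors of their Taylor and MMSE estimators for quadratic decision boundaries as the dimension $d$ tends to infinity. We give a simpler analysis that treats one boundary at a time and uses only one-dimensional densities. If the noise scale, margins and gradient norms stay fixed as $d$ grows, both bounds follow in two lines, with constant zero. If they may vary, the MMSE bound still holds with constant zero whenever the factors in it stay bounded. The multi-class Taylor bound is false in that generality. We prove a replacement for every $d\ge3$, which has an optimal constant and has the original form for two classes.

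## 1 Introduction

A linear approximation of a classifier is useful for measuring robustness only if its error can be controlled. Han et al. [2024] express the average-case robustness of a linear model as a Gaussian CDF, and apply this formula to two linearizations of a non-linear model. We take their main theorem to be the resulting pair of error bounds, their Propositions 1 and 2. Each bounds an error by a product of curvature terms, one for each competing class.

The only earlier proof we know is the original one. It replaces the length of the noise by its limit, and then integrates a multivariate Gaussian density over a box. We use a simpler observation: two classifiers can disagree about a class only if they disagree at one of its boundaries. Each boundary is then a one-dimensional problem. This note contributes the following.

1. We prove error bounds for both estimators in finite dimension. The proofs need no law of large numbers, joint density or determinant, and they allow linearly dependent gradients.

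2. We deduce both original bounds, with constant zero, when the noise scale, margins and gradient norms are fixed. For the MMSE bound, we reach the same conclusion for all margins, provided its curvature terms are $o(\sqrt d)$.

3. We show that **the theorem is false if it is read as covering every sequence of classifiers**, so it cannot be proved in that form. The Taylor bound fails even with bounded curvature. For the MMSE bound, $o(\sqrt d)$ cannot be relaxed to $O(\sqrt d)$.

## 2 Related Work

**Robustness to random noise.** The closest work is Han et al. [2024]. The estimators and the linear formula are theirs, as is the idea of bounding the error by the size of a region times a maximal density. Fawzi et al. [2016] and Franceschi et al. [2018] bound the amount of noise needed to change a prediction, and they extend binary results to many classes by treating the boundaries separately. We use the same reduction, but apply it to the error of an estimator at a given noise level.

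**Signs of Gaussian polynomials.** Diakonikolas et al. [2009, Section 4] bound the probability that two polynomials differ in sign by noting that either one of them is small or their difference is large. They control the first event with the inequality of Carbery and Wright [2001]. Our MMSE proof borrows this split. It needs only the degree-one case of that inequality, which we prove directly. Our Taylor proof uses the classical estimate for the measure of a band on a sphere.

**Reliability in high dimensions.** It is known in structural reliability that linearization can give wrong failure probabilities in high dimensions. Adhikari [2005] addresses this through the asymptotic distribution of a Gaussian quadratic form. Our first counterexample exhibits the same effect.

## 3 Error Bounds for Robustness Estimation

We first state the theorem of Han et al. We then bound the error of each estimator and deduce their bounds from ours.

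### 3.1 Notation and Preliminaries

Let $f:\mathbb R^d\to\mathbb R^C$ predict class $t$ at a given input. As in the original proof, we translate that input to the origin. For $i\ne t$, suppose that
$$g_i(y):=f_t(y)-f_i(y)=y^\top A_i y+u_i^\top y+c_i,$$
where $A_i$ is symmetric positive semidefinite and $u_i\neq0$. The margins satisfy $c_i\ge0$ because $t$ is the predicted class. All sums and products over $i$ omit $i=t$.

The noise is $\epsilon\sim\mathcal N(0,\sigma^2I/d)$. Let $\lambda^{A_i}_{\max}$ and $\lambda^{A_i}_{\rm mean}$ be the largest and the mean eigenvalue of $A_i$, and put
$$L_i=c_i+u_i^\top\epsilon,\qquad Q_i=\epsilon^\top A_i\epsilon,\qquad s_i=\frac{\sigma\|u_i\|}{\sqrt d}.$$
Then $L_i\sim\mathcal N(c_i,s_i^2)$, $Q_i\ge0$ and $\mathbb EQ_i=\sigma^2\lambda^{A_i}_{\rm mean}$. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $U$ for the matrix with rows $u_i^\top/\|u_i\|$.

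**Definition 1.** The **average-case robustness** and its **Taylor** and **MMSE estimators** are
$$\begin{aligned}
p^{\rm robust}&=P(L_i+Q_i>0\text{ for all }i),\\
p^{\rm taylor}&=P(L_i>0\text{ for all }i),\\
p^{\rm mmse}&=P(L_i+\mathbb EQ_i>0\text{ for all }i).
\end{aligned}$$

These are the quantities compared in the proofs of Han et al. In particular, $p^{\rm mmse}$ is their infinite-sample estimator, whose linear model has intercept $\mathbb Eg_i(\epsilon)=c_i+\mathbb EQ_i$ and slope $\mathbb E\nabla g_i(\epsilon)=u_i$. Ties with class $t$ have probability zero, since each $g_i$ is a nonzero polynomial.

**The original bounds.** Define the curvature terms
$$\kappa_i=\frac{\sigma\lambda^{A_i}_{\max}}{\|u_i\|},\qquad \gamma_i=\frac{\sigma(\lambda^{A_i}_{\max}-\lambda^{A_i}_{\rm mean})}{\|u_i\|}.$$
The theorem asserts that, as $d\to\infty$,
$$|p^{\rm robust}-p^{\rm taylor}|\le k\prod_i\kappa_i,\tag{T}$$
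$$|p^{\rm robust}-p^{\rm mmse}|\le k\prod_i\gamma_i.\tag{M}$$
We say that such a bound *holds* for a sequence of classifiers, with $C$ fixed, if $\limsup_{d\to\infty}(\text{left side}-\text{right side})\le0$. The original statement does not specify how the classifier may vary with $d$, so we treat both fixed and varying parameters.

The statement also leaves $k$ as a problem-dependent constant. The proof defines it as the maximal density of the vector $(L_i/(\sigma\|u_i\|))_i$, and evaluates it as
$$k_0=(2\pi)^{-(C-1)/2}\det(UU^\top)^{-1/2}.$$
That vector has covariance $UU^\top/d$, so its maximal density is in fact $k_d=d^{(C-1)/2}k_0$. Both values are at least $(2\pi)^{-(C-1)/2}$, because $\det(UU^\top)\le1$.

### 3.2 Error Bounds via One Boundary at a Time

We first recall why the estimators are Gaussian CDFs, which is Lemma 1 of Han et al. The event $\{a_i+u_i^\top\epsilon>0\text{ for all }i\}$ says that $-(\sqrt d/\sigma)U\epsilon$ lies coordinatewise below $(a_i/s_i)_i$. This vector has law $\mathcal N(0,UU^\top)$, so the probability is the CDF of that law at $(a_i/s_i)_i$.

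Our error bounds do not use this formula. The classes enter only through the union bound
$$\Big|P\Big(\bigcap_iE_i\Big)-P\Big(\bigcap_iF_i\Big)\Big|\le\sum_iP(E_i\,\triangle\,F_i).\tag{1}$$
This holds because an outcome in exactly one of the two intersections lies in some symmetric difference $E_i\triangle F_i$.

#### 3.2.1 Estimator 1: The Taylor Estimator

**Proposition 1.** *For every $d\ge3$,*
$$0\le p^{\rm robust}-p^{\rm taylor}\le\frac{d-1}{\sqrt{2\pi d}}\sum_i\kappa_i .$$

*Proof Idea.* Condition on $\|\epsilon\|$. A disagreement at one boundary then confines the direction of $\epsilon$ to a band on the sphere.

Appendix A.1 gives the full proof. The bound differs from (T) in two ways: (1) the curvature terms are added, since one curved boundary is enough to cause an error, and (2) the constant is explicit and of order $\sqrt d$. Section 4 shows that a product is impossible and that this constant is optimal.

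#### 3.2.2 Estimator 2: The MMSE Estimator

**Proposition 2.** *For every $d\ge1$,*
$$|p^{\rm robust}-p^{\rm mmse}|\le2\sum_i\Big(\frac{2\gamma_i}{\sqrt d}+\frac2d\Big)^{1/3}.$$

*Proof Idea.* The variance of $Q_i$ is controlled by its mean, and that mean is added to the margin of the MMSE model. The fluctuation of $Q_i$ is therefore small compared with the linear model, so it rarely changes the sign.

Appendix A.1 gives the full proof. Two features matter here: (1) the bound does not depend on the margins, and (2) it tends to zero for bounded $\gamma_i$, even when $A_i$ is far from a multiple of the identity.

#### 3.2.3 Recovering the Original Bounds

**Corollary 1.** *Fix $C$ and let $d\to\infty$.*

- *(a) If $c_i/s_i\to\infty$ for every $i$, then (T) and (M) hold with $k=0$, and hence with every $k\ge0$. This includes the case in which $\sigma$, $c_i>0$ and $\|u_i\|$ are fixed.*
- *(b) If $\gamma_i=o(\sqrt d)$ for every $i$, then (M) holds with $k=0$, whatever the margins.*
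- *(c) Let $k$ be bounded away from zero, as $k_0$ and $k_d$ are. Then (M) holds with no growth condition if $C=2$, or if every $\gamma_i$ is bounded away from zero.*
- *(d) If $C=2$, then inequality (T) is true with $k=k_d$ in every dimension $d\ge3$.*

Part (a) is the whole theorem for fixed parameters. Its proof needs neither proposition, because all three probabilities tend to one. Parts (b)–(d) also cover vulnerable points, whose margins are comparable to $s_i$.

## 4 Evaluation on Explicit Classifiers

We now show why the hypotheses above are needed. Throughout, $\sigma=1$. Any $g_1,g_2$ that are positive at the origin arise from the classifier $f=(-g_1,-g_2,0)$ with $t=3$.

**The Taylor product bound fails, even with bounded curvature.** Fix $\lambda>0$ and take
$$g_1(y)=\lambda\|y\|^2+y_1+d^{-1/2},\qquad g_2(y)=y_2+1 .$$
Then $p^{\rm taylor}=\Phi(1)\Phi(\sqrt d)\to\Phi(1)$. In probability, $g_1(\epsilon)\to\lambda$ and $g_2(\epsilon)\to1$, so $p^{\rm robust}\to1$. The error therefore tends to $\Phi(-1)>0.15$. Since $\kappa_2=0$, (T) fails for every finite $k$, even one that depends on $d$.

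Positive definiteness does not help. Adding $d^{-2}\|y\|^2$ to $g_2$ leaves both limits unchanged, while $k_d\kappa_1\kappa_2=\lambda/(2\pi d)\to0$. The original proof obtains a product by treating the difference of two orthants as a box. This counts only the outcomes at which all boundaries disagree at once.

**The value $k_0$ fails for two classes.** Delete $g_2$ and take $\lambda=0.1$. The error still tends to $\Phi(-1)>0.15$, whereas $k_0\kappa_1<0.04$. Thus $k_d$ cannot be replaced by $k_0$ in Corollary 1(d).

**The constant in Proposition 1 is optimal.** Fix $d\ge3$, and take $C=2$ and $g_1(y)=\lambda\|y\|^2+y_1+\lambda^2$, so that $\kappa_1=\lambda$. With $R$, $Y$ and $h_d$ as in Appendix A.1, the error equals
$$P(-\lambda R-\lambda^2/R<Y\le-\lambda^2/R).$$
Given $R$, this probability divided by $\lambda$ is at most $h_dR$, and it tends to $h_dR$ as $\lambda\to0$. By dominated convergence, the error divided by $\kappa_1$ tends to $h_d\,\mathbb ER=(d-1)/\sqrt{2\pi d}$.

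**The growth condition for the MMSE bound is sharp.** Take
$$g_1(y)=\sqrt d\,y_1^2+y_1+d^{-1/2},\qquad g_2(y)=y_2+1 .$$
With $Z=\sqrt d\,\epsilon_1$, we have $\sqrt d\,g_1(\epsilon)=Z^2+Z+1>0$, and the MMSE model replaces this by $Z+2$. Hence $p^{\rm robust}=\Phi(\sqrt d)$ and $p^{\rm mmse}=\Phi(2)\Phi(\sqrt d)$, so the error tends to $\Phi(-2)>0$. Here $\gamma_1<\sqrt d$ and $\gamma_2=0$, so (M) fails for every finite $k$.

## 5 Conclusion

Both estimators can be analyzed with a union bound and a one-dimensional estimate. The theorem of Han et al. holds with constant zero for fixed parameters. When the parameters vary and the curvature terms stay bounded, the MMSE error still vanishes, while the Taylor bound needs a sum in place of its product.

We chose the proof of Proposition 2 for brevity and do not claim that its exponent $1/3$ is optimal. Finding the best rate is a natural next step.

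## A Appendix

### A.1 Proofs

**Proposition 1.** *For $d\ge3$, we have $0\le p^{\rm robust}-p^{\rm taylor}\le\frac{d-1}{\sqrt{2\pi d}}\sum_i\kappa_i$.*

*Proof.* The lower bound holds because $Q_i\ge0$. For the upper bound, (1) lets us fix one boundary and drop its index.

Write $R=\|\epsilon\|$ and $u^\top\epsilon=\|u\|RY$. Then $Y$ is a coordinate of a uniform point on the unit sphere, and it is independent of $R$. We use two standard formulas from polar coordinates. The density of $Y$ on $(-1,1)$ is $h_d(1-y^2)^{(d-3)/2}\le h_d$, and
$$h_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},\qquad \mathbb ER=\sigma\sqrt{\frac2d}\;\frac{\Gamma((d+1)/2)}{\Gamma(d/2)} .$$

Since $0\le Q\le\lambda_{\max}R^2$, the events $\{L>0\}$ and $\{L+Q>0\}$ can differ only when $-\lambda_{\max}R^2<L\le0$. Given $R$, this confines $Y$ to an interval of length $\lambda_{\max}R/\|u\|$. Its probability is therefore at most
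$$\frac{\lambda_{\max}}{\|u\|}\,h_d\,\mathbb ER=\frac{d-1}{\sqrt{2\pi d}}\,\kappa .\qquad\blacksquare$$

**Proposition 2.** *For $d\ge1$, we have $|p^{\rm robust}-p^{\rm mmse}|\le2\sum_i(2\gamma_i/\sqrt d+2/d)^{1/3}$.*

*Proof.* Fix one boundary and drop its index. Put
$$X=L+\mathbb EQ\sim\mathcal N(\mu,s^2),\qquad D=Q-\mathbb EQ,\qquad M=\max(\mu,s),\qquad \theta=\Big(\frac{2\gamma}{\sqrt d}+\frac2d\Big)^{1/3},$$
where $\mu=c+\sigma^2\lambda_{\rm mean}$. The events $\{X>0\}$ and $\{X+D>0\}$ can differ only when $|X|\le|D|$. By (1), it suffices to show that $P(|X|\le|D|)\le2\theta$. We may assume $\theta\le1/2$, since otherwise this is trivial.

*The fluctuation $D$ is rarely large.* Since $c\ge0$, we have $\sigma^2\lambda_{\rm mean}\le M$. Hence
$$\sigma^2\lambda_{\max}=\sigma^2\lambda_{\rm mean}+\gamma\sqrt d\,s\le(1+\gamma\sqrt d)M.$$
Diagonalize $A$, and recall that the square of a standard normal has variance $2$. The eigenvalues $\lambda_j$ are nonnegative, so
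$$\mathbb ED^2=\frac{2\sigma^4}{d^2}\sum_{j=1}^d\lambda_j^2\le\frac2d(\sigma^2\lambda_{\rm mean})(\sigma^2\lambda_{\max})\le\theta^3M^2 .$$
Chebyshev's inequality gives $P(|D|>\theta M)\le\theta$.

*The linear model $X$ is rarely small.* Its density $s^{-1}\varphi((y-\mu)/s)$ is at most $1/(2M)$ for $|y|\le M/2$. If $M=s$, this follows from $\varphi\le1/2$. If $M=\mu$, it follows from $|y-\mu|\ge M/2$ and $|z|\varphi(z)\le\varphi(1)<1/4$. Hence $P(|X|\le\theta M)\le\theta$.

The event $|X|\le|D|$ forces $|D|>\theta M$ or $|X|\le\theta M$, so its probability is at most $2\theta$. $\blacksquare$

**Proof of Corollary 1.**

(a) Since $Q_i\ge0$, both $p^{\rm robust}$ and $p^{\rm mmse}$ lie in $[p^{\rm taylor},1]$. This interval has length at most $\sum_iP(L_i\le0)=\sum_i\Phi(-c_i/s_i)$, which tends to zero.

(b) The bound in Proposition 2 tends to zero.

(c) Suppose that (M) fails. Along a subsequence, the error then exceeds $k\prod_i\gamma_i+\delta$ for some fixed $\delta>0$. The error is at most one, so $k\prod_i\gamma_i\le1$ there. Under either hypothesis, every $\gamma_i$ is then bounded along the subsequence. By Proposition 2 the error tends to zero along it, which is a contradiction.

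(d) For $C=2$, the sum and the product both equal the single term $\kappa_i$. The claim follows from Proposition 1, since $(d-1)/\sqrt{2\pi d}\le\sqrt{d/(2\pi)}=k_d$. $\blacksquare$
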